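# On Sharp Depth Thresholds for Message Passing on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large random graphs, a message passing neural network converges to a limit that cannot count triangles or separate two models with the same constant degree. We determine the depth at which this limitation disappears. We consider dense graphs on $n$ nodes sampled from a graphon, and deterministic networks without node features whose layers are $B$-Lipschitz for a fixed $B>1$. There are two sharp thresholds. Below depth $\frac12\log_B n$, the network follows its limit. At depth $\frac12\log_B n+O(1)$, ReLU layers of constant size can estimate any cut-continuous parameter of a stochastic block model. At depth $(1+o(1))\log_B n$, they can do so uniformly over all graphons whose edge noise is bounded below. The second constant is also optimal. For two explicit graphons, the best probability of estimating the triangle density tends to $1/2$ below the first threshold, to $1/\sqrt2$ between the thresholds, and to $1$ above the second.

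## 1 Introduction

Message passing neural networks (MPNNs) are a standard tool for predicting properties of graphs, and graphons are a standard model for studying them at large scale. On graphs sampled from a graphon, a fixed MPNN converges to a deterministic limit [2, 13, 19]. This limit sees only what the Weisfeiler–Leman (WL) test sees in the graphon [6, 12]. For example, it cannot tell an Erdős–Rényi graph from a symmetric two-community graph of the same density. The usual remedies are node identifiers, positional encodings and random features [1, 14, 15, 22].

However, a sampled graph is almost never exactly regular, and the WL test identifies almost every graph [4]. These two views concern different scales. The limit theory fixes the network while the graph grows, whereas the WL test makes exact comparisons with no bound on their sensitivity. Between them lie networks whose layers are individually well behaved and whose depth grows with the graph.

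Magner, Baranwal and Hero [18] asked how the ability to distinguish graphons depends on the number of layers. Their impossibility result at logarithmic depth assumes that the *product* of all weight norms is bounded. To our knowledge, the required depth has remained undetermined when only each *individual* layer is bounded.

**Contributions.** We settle this problem to first order for dense graphs with normalized sum aggregation, by answering two questions.

**Q1:** *At what depth does message passing escape its graphon limit?*
In Section 4, we show that the answer is $\frac12\log_B n$, where $B$ bounds the Lipschitz constant of a layer. At this depth, a network can identify any stochastic block model from the fluctuations of its degrees.

**Q2:** *At what depth does message passing become universal?*
In Section 5, we construct networks of depth $(1+o(1))\log_B n$ and constant width that estimate any cut-continuous parameter, uniformly over graphons with edge noise bounded below. In Section 6, we prove that no smaller leading constant suffices, even for counting triangles with polynomial width.

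Table 1 summarizes the results.

| Depth $\gamma\log_B n$ | All block models | All graphons with edge noise | Best success probability on the pair in Section 6 |
|---|---|---|---|
| $\gamma<1/2$ | no | no | $1/2$ |
| $1/2<\gamma<1$ | yes | no | $1/\sqrt2$ |
| $\gamma>1$ | yes | yes | $1$ |

*Table 1: Classes of models on which every continuous parameter can be estimated.*

## 2 Related works

**Expressivity on random graphs.** In the worst case, MPNNs are bounded by the WL test [20, 24] and cannot count triangles [9]. Convergence on random graphs is proved in [2, 13, 19], and the separation power of the limit is characterized in [6, 12]. The negative result of [18] concerns random-walk aggregation with a slightly perturbed output. Our Proposition 1 is the usual convergence argument with the depth made explicit. Theorems 1–3 concern depths at which that argument gives no information.

**Going beyond the limit.** Stronger results are known for networks supplied with identifiers [14], positional encodings [15] or random features [1, 21, 22]. Our networks receive only the constant input. On graphs identified by the WL test [4], one can interpolate any function, but this gives no useful bound on size or on Lipschitz constants.

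**Literature with related techniques.** Repeated averaging extracts communities from a small random imbalance [5], and graph networks with normalization can imitate power iteration [10]. Degrees modulo an integer have been used for canonical labeling [11]. Our upper bounds also use Telgarsky's composition of sawtooth functions [23], the second-moment analysis of CountSketch [7], and the observation of Lovász and Szegedy that the square of a graphon determines weak regularity partitions [17].

## 3 Preliminaries

**Notations and setup.** A graphon is a symmetric measurable function $W:\mathcal X^2\to[0,1]$ on a standard probability space $(\mathcal X,\mu)$. To sample $G\sim G(n,W)$, draw latent points $x_1,\dots,x_n$ independently from $\mu$, and join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. Let $A$ be the adjacency matrix, $P=A/n$, and $\deg_i$ the degree of node $i$. A *stochastic block model* (SBM) is a graphon on a finite space.

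A parameter $\tau$ is *continuous* if it is a real function of graphons that is continuous in the cut distance $\delta_\square$. Examples include all subgraph densities and the maximum cut density. We identify a graph with its step graphon and use three standard facts [16].

- The space of graphons is compact under $\delta_\square$, so every continuous parameter is uniformly continuous.
- $\delta_\square(G(n,W),W)\to0$ in probability, uniformly in $W$.
- The cut distance between two graphons on the same space is at most the $L^2$ operator norm of their difference.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The notation $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

**MPNN architecture.** An MPNN of depth $L$ computes

$$
h_i^{(0)}=1,\qquad
h_i^{(\ell)}=\phi_\ell\Big(h_i^{(\ell-1)},\ \frac1n\sum_j A_{ij}h_j^{(\ell-1)}\Big),\qquad
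f(G)=\psi\Big(\frac1n\sum_i h_i^{(L)}\Big),
$$

where the updates $\phi_\ell$ and the readout $\psi$ are Lipschitz. Its width is the largest feature dimension. We fix a constant $B>1$ throughout.

**Definition 1.** An MPNN is *$B$-bounded* if all $\phi_\ell$ and $\psi$ are $B$-Lipschitz in the maximum norm and $|\phi_\ell(0)|\le B$. It is a *ReLU MPNN of layer size $s$* if each of these maps is a ReLU network with at most $s$ neurons.

The network may depend on $n$. Our lower bounds allow arbitrary $B$-bounded updates, and our upper bounds use ReLU MPNNs of constant layer size. By induction, the features of a $B$-bounded network satisfy

$$
|h_i^{(\ell)}|\le\Lambda_\ell:=\Big(1+\frac B{B-1}\Big)B^\ell. \tag{1}
$$

## 4 On the depth at which the graphon limit breaks down

**Shallow networks follow the limit.** The limit of an MPNN on $W$ is given by $h^{(0)}(x)=1$ and

$$
h^{(\ell)}(x)=\phi_\ell\Big(h^{(\ell-1)}(x),\int W(x,y)h^{(\ell-1)}(y)\,d\mu(y)\Big),\qquad
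f(W)=\psi\Big(\int h^{(L)}d\mu\Big).
$$

Write $W\equiv W'$ if $f(W)=f(W')$ for every MPNN $f$. This is the graphon form of WL equivalence [6, 12]. In particular, $W\equiv W'$ whenever their degree functions equal the same constant, because all limiting features are then constant.

**Proposition 1.** *Let $f$ be $B$-bounded, with width polynomial in $n$ and depth $L\le\log_B n$. For $G\sim G(n,W)$, w.o.p.,*

$$
|f(G)-f(W)|=\tilde O(B^L/\sqrt n).
$$

The proof is in Appendix B. Thus, at depth $\gamma\log_B n$ with $\gamma<1/2$, the outputs on samples from equivalent graphons differ by $o(1)$.

**Block models become visible at the threshold.** The next theorem shows that the constant $1/2$ is exact.

**Theorem 1.** *Let $\tau$ be continuous and $\varepsilon>0$. For each $k\ge1$, there are $B$-bounded ReLU MPNNs $f_{n,k}$ of layer size $O(1)$ and depth at most $\frac12\log_B n+O(1)$ such that every SBM $W$ satisfies*

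$$
\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \Pr_{G\sim G(n,W)}\big(|f_{n,k}(G)-\tau(W)|>\varepsilon\big)=0.
$$

*The networks do not depend on $W$, and the implied constants depend only on $B,\tau,\varepsilon,k$.*

The proof is in Appendix C. The block sizes fluctuate by order $\sqrt n$, which shifts the degrees of different blocks by different amounts. A periodic function of the degree, with period of order $\sqrt n$, detects these shifts.

In particular, take two SBMs with $W\equiv W'$ and $\delta_\square(W,W')>0$, and let $\tau=\delta_\square(\cdot,W)$. Proposition 1 and Theorem 1 show that the depth needed to separate them with constant margin is $(\frac12+o(1))\log_B n$.

## 5 Universality from degree residues

General graphons need not have finitely many types of nodes. For them, we extract pseudorandom features from the edge noise.

**Assumption 1.** For some $\kappa>0$, we have $\int W(x,y)(1-W(x,y))\,d\mu(y)\ge\kappa$ for almost every $x$.

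Let $\mathcal W_\kappa$ be the class of such graphons. Every graphon bounded away from $0$ and $1$ belongs to some $\mathcal W_\kappa$. No smoothness, rank or spectral gap condition is imposed.

**Theorem 2.** *Let $\tau$ be continuous and $\varepsilon\in(0,1)$. There are $B$-bounded ReLU MPNNs $f_n$ of layer size $O(1)$ and depth at most $\log_B(n\log n)+O(1)$ such that, for every $\kappa>0$,*

$$
\limsup_{n\to\infty}\ \sup_{W\in\mathcal W_\kappa}\ \Pr_{G\sim G(n,W)}\big(|f_n(G)-\tau(W)|>\varepsilon\big)\le\varepsilon.
$$

*The implied constants depend only on $B,\tau,\varepsilon$.*

The proof is in Appendix D. The network has three parts.

- **(Hashing)** Each node maps its degree, modulo an integer of order $\sqrt n/\log n$, to a vector $S_i$ of constant dimension. Any four of these vectors are almost independent of one another and of any four edges. This takes about $\frac12\log_B n$ layers.
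- **(Sketching)** The network forms $Y=\sqrt n\,PS$, which satisfies $YY^\top/n\approx P^2$. The amplification takes another $\frac12\log_B n$ layers.
- **(Decoding)** Grouping nodes with similar rows of $Y$ gives a weak regularity partition. The network computes its edge densities and evaluates $\tau$, using $O(1)$ layers.

## 6 A matching lower bound

Theorem 2 uses twice the depth of Theorem 1. We now show that this factor is necessary. On the unit sphere in $\mathbb R^3$ with the uniform measure, define

$$
W_\pm(x,y)=\tfrac12+\tfrac14\,(x_1y_1\pm x_2y_2-x_3y_3).
$$

Both graphons have constant degree $1/2$, and $\int W_\pm(1-W_\pm)\,d\mu(y)=11/48$ for every $x$. Their nonzero eigenvalues are $\frac12,\frac1{12},\pm\frac1{12},-\frac1{12}$. Their triangle densities are therefore $\tau_\pm=\frac18\pm12^{-3}$.

Fix a constant $c>0$, and let

$$
\mathrm{Acc}_n(L)=\sup_f\ \frac12\sum_{s\in\{+,-\}}\ \Pr_{G\sim G(n,W_s)}\big(|f(G)-\tau_s|\le10^{-4}\big).
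$$

The supremum is over $B$-bounded MPNNs of depth at most $L$ and width at most $n^c$.

**Theorem 3.** *We have*

$$
\lim_{n\to\infty}\mathrm{Acc}_n(\gamma\log_B n)=
\begin{cases}
1/2,&0<\gamma<1/2,\\
1/\sqrt2,&1/2<\gamma<1,\\
1,&\gamma>1.
\end{cases}
$$

The proof is in Appendix E. Its main step replaces the deterministic limit, which has error $\tilde O(B^L/\sqrt n)$, by a random approximation with error $\tilde O(B^L/n)$. This approximation depends on the sample only through two numbers: the lengths of the projections of the mean latent point onto the positive and negative eigenspaces. It is the same function of these numbers under both models, and the two laws of the numbers overlap.

**Remark 1 (Depth and sensitivity).** Depth matters here because it provides amplification. Our constructions use neighbor aggregation at most three times. For networks of constant depth with unrestricted layers, Lemma 1 turns our lower bounds into bounds of $n^{1/2-o(1)}$ and $n^{1-o(1)}$ on the product of the layer constants. Layers that divide by an empirical standard deviation are not covered by Definition 1.

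**Remark 2 (Random features save a factor of two).** Suppose that the inputs are independent uniform variables $\omega_i\in[0,1]$. The hashing step is then unnecessary. The proof of Theorem 2, with $u_i=\omega_i$ and $\nu=1/3$, gives depth $\frac12\log_B n+O(1)$ for all graphons. Proposition 1 still holds with latent points $(x_i,\omega_i)$, and the limits for $W_+$ and $W_-$ still agree. Random features therefore lower the universality threshold from $\log_B n$ to exactly $\frac12\log_B n$.

## 7 Conclusion

With bounded layers, message passing escapes its graphon limit at depth $\frac12\log_B n$ and becomes universal at depth $\log_B n$. Both leading constants are optimal. These results concern what networks can represent on dense graphs. We do not show that training finds the constructions, and we leave open sparse graphs and the removal of Assumption 1.

---

# Supplementary Material

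**Organization.** Appendix A contains the tools shared by the constructions. Appendices B, C, D and E prove Proposition 1 and Theorems 1, 2 and 3, respectively.

## A Useful lemmas

ReLU networks represent every continuous piecewise linear function with finitely many pieces [3]. Hence they approximate continuous functions uniformly on compact sets.

Let $M_{ij}=W(x_i,x_j)/n$. We will use

$$
\|P-M\|_{\rm op}\to0\quad\text{in probability.} \tag{2}
$$

Indeed, the diagonal of $P-M$ has norm at most $1/n$. For the off-diagonal part, the expected trace of the fourth power is $O(1/n)$, since only $O(n^3)$ closed walks of length four repeat all their edges.

### A.1 Converting amplification into depth

For an arbitrary MPNN, put $B_\ell=\max\{B,\mathrm{Lip}(\phi_\ell),|\phi_\ell(0)|\}$ and $B_{L+1}=\max\{B,\mathrm{Lip}(\psi)\}$. Its *gain* is $\Gamma=\prod_{\ell=1}^{L+1}B_\ell$.

**Lemma 1.** *An MPNN of gain $\Gamma$ computes the same function as a $B$-bounded MPNN of the same width and depth at most $\log_B\Gamma$. The conversion preserves ReLU MPNNs of constant layer size.*

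*Proof.* Let $\lambda_0=1$ and $\lambda_\ell=\prod_{j\le\ell}(B/B_j)\le1$. Replace $\phi_\ell$ by $z\mapsto\lambda_\ell\phi_\ell(z/\lambda_{\ell-1})$. This map is $B$-Lipschitz, has norm at most $B$ at zero, and produces the features $\lambda_\ell h_i^{(\ell)}$.

Append $j=\lceil\log_B\Gamma\rceil-L-1\ge0$ layers that multiply the features by $B$. The readout $z\mapsto\psi(z/(\lambda_LB^j))$ restores the output, and its Lipschitz constant is at most $\Gamma/B^{L+j}\le B$. The depth is $L+j\le\log_B\Gamma$. ∎

### A.2 Periodic functions of the degree

Let $\mathrm{tri}(s)=\mathrm{dist}(s,2\mathbb Z)$ and $t_i=\deg_i/n$.

**Lemma 2.** *For $N\ge1$ and $\beta\in[0,2]$, the features $(t_i,\mathrm{tri}(Nt_i+\beta))$ can be computed by ReLU layers of constant size that contribute a factor $O(N)$ to the gain. The same holds for two values of $\beta$ in parallel.*

*Proof.* Let $m=\lceil B\rceil$ and $j=\lceil\log_m(N+2)\rceil$. The first aggregation gives $t_i$, and the first update also stores $(Nt_i+\beta)/m^j\in[0,1]$. Apply $u\mapsto\mathrm{tri}(mu)$ to this coordinate $j$ times, extending the map by constants outside $[0,1]$.

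This map is $m$-Lipschitz, has $m+2$ pieces, and vanishes at zero. Since $\mathrm{tri}(m\,\mathrm{tri}(u))=\mathrm{tri}(mu)$, the result is as claimed. The contribution to the gain is $Bm^j\le Bm(N+2)$. Parallel coordinates do not increase Lipschitz constants in the maximum norm. ∎

### A.3 Decoding a parameter from a sketch

**Lemma 3.** *For every continuous $\tau$ and $\varepsilon>0$, there is $\eta>0$ with the following property. For all $r,K\ge1$, there is a fixed ReLU MPNN $D$, taking node inputs $Y_i\in\mathbb R^r$, such that $|D(G,Y)-\tau(G)|\le\varepsilon$ whenever*

1. *$\frac1n\sum_i\|Y_i\|^2\le K$, and*
2. *$\|P^2-ZZ^\top/n\|_{\rm op}\le\eta$, where the rows of $Z$ are $Z_i=\Phi(Y_i)$ for some $K$-Lipschitz map $\Phi$ between Euclidean spaces.*

*The map $\Phi$ may depend on $G$ and $Y$. The network $D$ does not depend on $n$.*

*Proof.* Choose $\eta$ so that graphons within cut distance $5\sqrt\eta$ have values of $\tau$ within $\varepsilon/3$. Choose $\delta>0$ with $4K^2r\delta^2\le\eta$, and a multiple $R$ of $\delta$ with $K/R^2\le\eta$.

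*The partition.* Triangulate the grid $\delta\mathbb Z^r$ in the standard way. Let $\chi_1,\dots,\chi_N$ be the piecewise linear hat functions at the grid points in $[-R,R]^r$, and put $\chi_0=1-\sum_{c\ge1}\chi_c$. These functions are nonnegative, $\chi_0$ vanishes on the cube, and every other support has diameter at most $2\sqrt r\delta$.

Represent node $i$ by an interval of length $1/n$, and split it into pieces of lengths $\chi_c(Y_i)/n$. Let $V_c$ be the union of the pieces with index $c$. The measures and edge masses of this partition are

$$
p_c=\frac1n\sum_i\chi_c(Y_i),\qquad
e_{cc'}=\frac1n\sum_i\chi_c(Y_i)\,\frac1n\sum_jA_{ij}\chi_{c'}(Y_j).
$$

Condition 1 gives $p_0\le\eta$. Let $W_{p,e}$ be the step graphon with these measures and edge masses.

*The partition approximates $G$.* Let $T$ be the integral operator of $G$ on $L^2[0,1]$. It acts as $P$ on functions constant on the node intervals, and vanishes on their orthogonal complement. Let $\Pi$ average over the sets $V_c$, and let $Q$ multiply by the indicator of the complement of $V_0$. These projections commute, so $U=Q(I-\Pi)$ is an orthogonal projection.

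View $Z$ as a vector-valued step function. It oscillates by at most $2K\sqrt r\delta$ on each $V_c$ with $c\ge1$. By Condition 2,

$$
\|UT\|_{\rm op}^2=\|UT^2U\|_{\rm op}\le\eta+\int\|UZ\|^2\le2\eta.
$$

The Hilbert–Schmidt bound gives $\|(I-Q)T\|_{\rm op}\le\sqrt{p_0}\le\sqrt\eta$. Since $I-\Pi=U+(I-\Pi)(I-Q)$, we obtain

$$
\|T-\Pi T\Pi\|_{\rm op}\le2\|(I-\Pi)T\|_{\rm op}\le2(\sqrt2+1)\sqrt\eta\le5\sqrt\eta.
$$

The kernel of $\Pi T\Pi$ is $W_{p,e}$. Hence $|\tau(G)-\tau(W_{p,e})|\le\varepsilon/3$.

*The network.* The possible pairs $(p,e)$ lie in the compact set where $p$ is a probability vector, $e$ is symmetric, and $0\le e_{cc'}\le p_cp_{c'}$. If the blocks are arranged as consecutive intervals, the map $(p,e)\mapsto W_{p,e}$ is continuous into $L^1$. Thus some ReLU readout approximates $\tau(W_{p,e})$ within $\varepsilon/3$ on this set.

The first layer computes $\chi(Y_i)$. The second maps a feature $h$ and its aggregate $m$ to $(h,hm^\top)$, whose average over nodes is $(p,e)$. The readout is Lipschitz, so replacing multiplication on $[0,1]^2$ by a sufficiently accurate ReLU approximation adds at most $\varepsilon/3$. ∎

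## B Proof of Proposition 1

The limiting features also satisfy (1). Given $x_i$, the vectors $A_{ij}h^{(\ell)}(x_j)$ for $j\ne i$ are independent, with mean $\int W(x_i,y)h^{(\ell)}(y)\,d\mu(y)$. Apply Hoeffding's inequality and take a union bound over nodes, layers and coordinates. W.o.p., every sum $\frac1n\sum_jA_{ij}h^{(\ell)}(x_j)$ is within $\tilde O(B^\ell/\sqrt n)$ of this integral. Likewise, $\frac1n\sum_jh^{(L)}(x_j)$ is within $\tilde O(B^L/\sqrt n)$ of $\int h^{(L)}d\mu$.

Let $E_\ell=\max_i|h_i^{(\ell)}-h^{(\ell)}(x_i)|$. The rows of $P$ sum to at most one, so

$$
E_0=0,\qquad E_\ell\le BE_{\ell-1}+\tilde O(B^\ell/\sqrt n).
$$

Since $L=O(\log n)$, we get $E_L=\tilde O(B^L/\sqrt n)$. Applying the Lipschitz readout proves the claim. ∎

## C Proof of Theorem 1

**Construction.** Identify $\mathbb C^k$ with $\mathbb R^{2k}$. With $t_j=\deg_j/n$, set

$$
S_j=e^{\mathrm i\sqrt n\,t_j}\,(1,t_j,\dots,t_j^{k-1}),\qquad Y=PS.
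$$

Apply the decoder of Lemma 3 with accuracy $\varepsilon/3$, $r=2k$ and $K=k$. Condition 1 always holds, because each complex coordinate of $Y_i$ has modulus at most one.

We have $\cos\theta=\cos(\pi\,\mathrm{tri}(\theta/\pi))$ and $\sin\theta=\cos(\pi\,\mathrm{tri}(\theta/\pi+3/2))$. So $S_j$ is a fixed continuous function of three features in $[0,1]$, which Lemma 2 computes with gain $O(\sqrt n)$. The remaining layers have Lipschitz constants independent of $n$. A fixed ReLU approximation of this function therefore changes the output by at most $\varepsilon/3$. Lemma 1 gives the stated depth.

Since $\tau(G)\to\tau(W)$ in probability, it remains to verify Condition 2.

**Step 1: The features are nearly constant on blocks.** Merge blocks with identical rows. The model then has $k_0$ blocks, with weights $p_c>0$ and distinct rows $W_c$. Assume $k\ge k_0$. Let $n_c$ be the sampled block sizes, and define

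$$
d_c=\sum_bp_bW_{cb},\qquad v_c=\sum_bp_bW_{cb}(1-W_{cb}),\qquad g_n=\Big(\frac{n_c-np_c}{\sqrt n}\Big)_c.
$$

The vector $g_n$ converges in law to a Gaussian vector that is nondegenerate on $\mathcal H=\{g:\sum_cg_c=0\}$.

For a Bernoulli variable $\zeta$ with mean $w$,

$$
\mathbb Ee^{\mathrm i\zeta/\sqrt n}=\exp\Big(\frac{\mathrm iw}{\sqrt n}-\frac{w(1-w)}{2n}+O(n^{-3/2})\Big).
$$

Multiplying over the pairs at node $j$ gives the mean of $e^{\mathrm i\sqrt n t_j}$ given the latent points. Moreover, changing one edge changes $\frac1n\sum_{j:x_j=c}e^{\mathrm i\sqrt n t_j}$ by at most $2n^{-3/2}$. Its conditional variance is thus $O(1/n)$ by the Efron–Stein inequality. Therefore

$$
\frac1n\sum_{j:x_j=c}e^{\mathrm i\sqrt n t_j}=p_c\,e^{-v_c/2}\,e^{\mathrm i(\sqrt n d_c+\langle W_c,g_n\rangle)}+o_P(1).
$$

Also, $\max_j|t_j-d_{x_j}|\to0$ in probability by Hoeffding's inequality. Define

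$$
y_b(\theta,g)=\sum_cp_cW_{bc}\,e^{-v_c/2+\mathrm i\theta_c}\,e^{\mathrm i\langle W_c,g\rangle}\,(1,d_c,\dots,d_c^{k-1}),
$$

and write $y_b=y_b(\theta_n,g_n)$, where $\theta_{n,c}=\sqrt n d_c\bmod2\pi$. Using (2) to replace $PS$ by $MS$, we conclude that

$$
\frac1n\sum_i\|Y_i-y_{x_i}\|^2\to0\quad\text{in probability.} \tag{3}
$$

**Step 2: Different blocks receive different features.** This step is unnecessary if $k_0=1$. Otherwise, let $\Delta(\theta,g)$ be the smallest distance between two of the vectors $y_b(\theta,g)$, using only their first $k_0$ coordinates. It does not depend on $k$.

The $k_0$ functions

$$
g\mapsto e^{\mathrm i\langle W_c,g\rangle}(1,d_c,\dots,d_c^{k_0-1})
$$

are linearly independent on $\mathcal H$. To see this, group the blocks according to their characters on $\mathcal H$. Distinct characters are linearly independent. Two blocks with the same character have rows that differ by a nonzero constant, so their values $d_c$ differ. The Vandermonde vectors within each group are therefore independent.

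For fixed $\theta$ and $b\ne b'$, the difference $y_b(\theta,\cdot)-y_{b'}(\theta,\cdot)$ is a nontrivial combination of these functions. It is real analytic and not identically zero, so its zero set in $\mathcal H$ has measure zero. It follows that

$$
\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\big(\Delta(\theta_n,g_n)\le\delta\big)=0. \tag{4}
$$

Otherwise, there would be $n_j\to\infty$ and $\delta_j\to0$ along which these probabilities stay bounded below. Pass to a subsequence with $\theta_{n_j}\to\theta$. The portmanteau theorem would then give the set $\{g:\Delta(\theta,g)=0\}$ positive Gaussian measure, a contradiction.

**Step 3: Applying the decoder.** Suppose that $\Delta(\theta_n,g_n)>2/k$. Put $z_b=(\sqrt{p_c}\,W_{bc})_c$ and

$$
\Phi(y)=\sum_b(1-k\|y-y_b\|)_+\,z_b.
$$

The summands have disjoint supports and $\|z_b\|\le1$. Hence $\Phi$ is $k$-Lipschitz, is bounded by one, and satisfies $\Phi(y_b)=z_b$.

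By (3), $\frac1n\sum_i\|\Phi(Y_i)-z_{x_i}\|^2=o_P(1)$ on this event. Also, $n(M^2)_{ij}=\langle z_{x_i},z_{x_j}\rangle+o_P(1)$ uniformly in $i,j$. Together with (2), these give $\|P^2-ZZ^\top/n\|_{\rm op}=o_P(1)$.

The failure probability is thus at most $\Pr(\Delta(\theta_n,g_n)\le2/k)+o(1)$, and (4) completes the proof. ∎

## D Proof of Theorem 2

### D.1 Useful lemma

**Lemma 4.** *Suppose that edges are independent with probabilities $p_{ij}$, and that $\sum_{j\ne i}p_{ij}(1-p_{ij})\ge V$ for every $i$. Fix an integer $m\ge2$ and a set $I$ of at most four nodes. Conditionally on the values of any four entries of $A$, the law of $(\deg_i\bmod m)_{i\in I}$ is within total variation distance $2m\,e^{-8(V-2)/m^2}$ of uniform.*

*Proof.* Condition also on all pairs inside $I$. The degrees of the nodes in $I$ are now independent. At most seven pairs at each node have been fixed, so each remaining variance is at least $V-2$.

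For $\theta=2\pi a/m$ with $1\le a<m$, we have $\sin(\theta/2)\ge2/m$. Hence

$$
|1-p+pe^{\mathrm i\theta}|=\big(1-4p(1-p)\sin^2(\theta/2)\big)^{1/2}\le e^{-8p(1-p)/m^2}.
$$

Every nontrivial Fourier coefficient of a residue thus has modulus at most $e^{-8(V-2)/m^2}$. By Fourier inversion, the distance of that residue from uniform is at most $m/2$ times this quantity. Sum over $I$ and average over the additional conditioning. ∎

### D.2 Main result

**Construction.** Take $\eta$ from Lemma 3 for accuracy $\varepsilon/2$. For large $n$, set

$$
r=\Big\lceil\frac8{\varepsilon\eta^2}\Big\rceil,\qquad K=\frac4\varepsilon,\qquad q=r\Big\lfloor\frac{\sqrt n}{r\log n}\Big\rfloor.
$$

Let $b$ be the piecewise linear function through $(0,0)$, $(\frac14,1)$, $(\frac34,-1)$ and $(1,0)$, extended by zero. Let $\nu=\frac rq\sum_{j=0}^{q/r}b(jr/q)^2$, which tends to $1/3$. The network computes

$$
u_i=\mathrm{tri}(\deg_i/q),\qquad S_i=\nu^{-1/2}\big(b(ru_i-a)\big)_{a=0}^{r-1},\qquad Y=\sqrt n\,PS,
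$$

and then applies the decoder.

The maps before the decoder are piecewise linear, so they are represented exactly. By Lemma 2 with $N=n/q$, the gain is $O((n/q)\sqrt n)=O(n\log n)$. Lemma 1 gives the stated depth.

**Moments under independent residues.** The vector $S_i$ depends only on $\deg_i\bmod2q$. At most one of its coordinates is nonzero, so $\|S_i\|^2\le4$ for large $n$.

Let $\mathbb E^*$ denote expectation when the residues are independent and uniform. Then $u_i$ gives mass $1/q$ to each point $j/q$ with $0<j<q$, and $S_i$ vanishes when $u_i\in\{0,1\}$. Since $r$ divides $q$ and $b(1-s)=-b(s)$,

$$
\mathbb E^*S_i=0,\qquad\mathbb E^*S_iS_i^\top=I_r/r.
$$

Put $F=SS^\top-I_n$. Its entries are bounded by $4$ in absolute value. Independence gives $\mathbb E^*F_{jk}F_{j'k'}=0$ unless $\{j,k\}=\{j',k'\}$. In the remaining cases, $\mathbb E^*F_{jk}^2=1/r$ for $j\ne k$, and $\mathbb E^*F_{jj}^2\le4$.

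**Moments in the random graph.** Let $W\in\mathcal W_\kappa$. By Hoeffding's inequality, the latent points satisfy the hypothesis of Lemma 4 with $V=\kappa n/2$ w.o.p., uniformly in $W$. Condition on such latent points. With $m=2q$, the error in Lemma 4 is $e^{-\Omega(\kappa\log^2n)}=n^{-\omega(1)}$.

We have $YY^\top/n-P^2=PFP$ and

$$
\|PFP\|_F^2=n^{-4}\sum_{i,i',j,k,j',k'}A_{ij}A_{ki'}A_{ij'}A_{k'i'}\,F_{jk}F_{j'k'}.
$$

Each summand involves at most four entries of $A$ and four residues. Condition on those entries and apply Lemma 4. The expectation of the summand is at most $\mathbb E^*F_{jk}F_{j'k'}+n^{-\omega(1)}$, because this ideal moment is nonnegative and the product of the entries lies in $[0,1]$. Therefore

$$
\mathbb E\|YY^\top/n-P^2\|_F^2\le\frac2r+\frac4n+n^{-\omega(1)}.
$$

In the same way,

$$
\mathbb E\,\frac1n\sum_i\|Y_i\|^2=n^{-2}\sum_{i,j,k}\mathbb E\,A_{ij}A_{ik}\langle S_j,S_k\rangle\le1+n^{-\omega(1)}.
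$$

By Markov's inequality, both conditions of Lemma 3 hold, with $\Phi$ the identity, except with probability $\varepsilon/2+o(1)$. Finally, $|\tau(G)-\tau(W)|\le\varepsilon/2$ with probability $1-o(1)$, uniformly in $W$. ∎

## E Proof of Theorem 3

For $\gamma<1/2$, Proposition 1 places the output within $o(1)$ of the same number under both models. That number cannot be close to both targets, so the accuracy is at most $1/2+o(1)$. A constant predictor attains $1/2$.

For $\gamma>1$, apply Theorem 2 with arbitrarily small $\varepsilon$.

It remains to treat $1/2<\gamma<1$. Write $W(x,y)=\frac12+\frac14\langle x,Jy\rangle$, where $J=\mathrm{diag}(1,\pm1,-1)$, and set

$$
v=\frac{11}{48},\qquad\bar x=\frac1n\sum_ix_i,\qquad\xi_i=\frac{\deg_i}n-\frac12,\qquad\rho=\frac{\log n}{\sqrt n}.
$$

Each degree has law $\mathrm{Bin}(n-1,\frac12)$, so $\max_i|\xi_i|\le\rho$ w.o.p. Let $[\xi]$ denote $\xi$ clipped to $[-\rho,\rho]$.

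### E.1 A refined limit

Fix a $B$-bounded network of depth $L\le\log_B n$ and width at most $n^c$. All estimates below are uniform over such networks.

For $a\in\mathbb R^3$, let $\mathbb E_a$ denote expectation over a pair $(X,\Xi)$, where $X$ is uniform on the sphere and

$$
\Xi\mid X\ \sim\ N\big(\tfrac14\langle X,Ja\rangle,\ v/n\big).
$$

The ordinary limiting features are $c_0=1$ and $c_\ell=\phi_\ell(c_{\ell-1},c_{\ell-1}/2)$. Define corrections to them by $u_0^a=0$ and

$$
u_\ell^a(x,\xi)=\phi_\ell\Big(c_{\ell-1}+u_{\ell-1}^a(x,\xi),\ \big(\tfrac12+[\xi]\big)c_{\ell-1}+\mathbb E_a\big[W(x,X)u_{\ell-1}^a(X,\Xi)\big]\Big)-c_\ell.
$$

The refined output is $\Psi(a)=\psi\big(c_L+\mathbb E_au_L^a(X,\Xi)\big)$. Since $|c_\ell|\le\Lambda_\ell$ and $\Lambda_\ell=B\Lambda_{\ell-1}$, induction gives

$$
|u_\ell^a|\le\ell\rho\Lambda_\ell,\qquad|u_\ell^a(x,\xi)-u_\ell^a(x,\xi')|\le\Lambda_\ell|\xi-\xi'|. \tag{5}
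$$

Every $a$ can be written as $\alpha e+\alpha'e'$, where $\alpha,\alpha'\ge0$ and $e,e'$ are unit vectors with $Je=e$ and $Je'=-e'$.

**Lemma 5.** *The value $\Psi(a)$ depends only on $(\alpha,\alpha')$, through the same function for $W_+$ and $W_-$.*

*Proof.* Complete $e,e'$ to an orthonormal basis $(e,e'',e')$. In this basis, $J$ is still $\mathrm{diag}(1,\pm1,-1)$ and $X$ is still uniform. The conditional mean of $\Xi$ is $(\alpha X_1-\alpha'X_3)/4$. Thus the law of $(X,\Xi)$ is the same for both signs and is invariant under $X_2\mapsto-X_2$.

Suppose that $u_{\ell-1}^a$ depends only on $\xi$ and the first and third coordinates of $x$, through a function determined by $(\alpha,\alpha')$. Then $\mathbb E_a[X_2u_{\ell-1}^a(X,\Xi)]=0$. The only term of $W$ that depends on the sign therefore drops out of the recursion, and $u_\ell^a$ has the same property. The claim follows by induction. ∎

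Decompose $\bar x=\alpha e+\alpha'e'$ as above. Round $\alpha$ and $\alpha'$ down to multiples of $1/n$, and round $e$ and $e'$ to fixed $1/n$-nets of the unit spheres of their eigenspaces. The resulting vector $\hat a$ satisfies $\|\hat a-\bar x\|\le4/n$ and belongs to a deterministic set $\mathcal A$ of size $O(n^3)$.

**Lemma 6.** *W.o.p., $|f(G)-\Psi(\hat a)|=\tilde O(B^L/n)$.*

*Proof.* We first show that w.o.p., for every $i$ and $\ell\le L$,

$$
\Big|\frac1n\sum_jA_{ij}u_\ell^{\hat a}(x_j,\xi_j)-\mathbb E_{\hat a}\big[W(x_i,X)u_\ell^{\hat a}(X,\Xi)\big]\Big|=\tilde O(B^\ell/n). \tag{6}
$$

We treat one coordinate and then take a union bound.

*Step 1: Edge fluctuations.* Condition on the latent points, which fixes $\hat a$. Changing one edge moves two of the $\xi_j$ by $1/n$. By (5), the normalized sum in (6) changes by at most $2\Lambda_\ell/n^2$, plus $\ell\rho\Lambda_\ell/n$ if the edge contains $i$. The squares of these bounds sum to $\tilde O(\Lambda_\ell^2/n^2)$. By McDiarmid's inequality, the sum is w.o.p. within $\tilde O(\Lambda_\ell/n)$ of its conditional mean

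$$
\frac1n\sum_{j\ne i}W(x_i,x_j)\,\mathbb E\big[u_\ell^{\hat a}(x_j,\xi_j)\mid x_1,\dots,x_n,\ A_{ij}=1\big]. \tag{7}
$$

*Step 2: Gaussian approximation.* Under the conditioning in (7), $\deg_j$ is a sum of independent Bernoulli variables. Since $W$ is affine in each argument, its mean is

$$
n\big(\tfrac12+\tfrac14\langle x_j,J\bar x\rangle\big)+O(1)=n\big(\tfrac12+\tfrac14\langle x_j,J\hat a\rangle\big)+O(1).
$$

By Hoeffding's inequality over the latent points, its variance is w.o.p. $nv+\tilde O(\sqrt n)$. Its standard deviation is then $\sqrt{nv}+\tilde O(1)$.

We use the Wasserstein form of the Berry–Esseen theorem [8]. For independent centered variables $\zeta_k$ with total variance $\sigma^2$, the 1-Wasserstein distance between $\sum_k\zeta_k$ and $N(0,\sigma^2)$ is at most $C\sigma^{-2}\sum_k\mathbb E|\zeta_k|^3$, where $C$ is absolute. This is at most $C$ when $|\zeta_k|\le1$.

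After division by $n$, the conditional law of $\xi_j$ is therefore within Wasserstein distance $\tilde O(1/n)$ of $N(\frac14\langle x_j,J\hat a\rangle,v/n)$. Put $\bar u_\ell^a(x)=\mathbb E_a[u_\ell^a(X,\Xi)\mid X=x]$. The Lipschitz bound in (5) shows that (7) equals

$$
\frac1n\sum_{j\ne i}W(x_i,x_j)\,\bar u_\ell^{\hat a}(x_j)+\tilde O(\Lambda_\ell/n).
$$

*Step 3: Latent fluctuations.* Fix $a\in\mathcal A$ and condition only on $x_i$. The terms $W(x_i,x_j)\bar u_\ell^a(x_j)$ for $j\ne i$ are independent, and (5) bounds them by $\tilde O(\Lambda_\ell/\sqrt n)$. By Hoeffding's inequality, their normalized sum is w.o.p. within $\tilde O(\Lambda_\ell/n)$ of $\mathbb E_a[W(x_i,X)u_\ell^a(X,\Xi)]$. A union bound over $\mathcal A$ allows us to take $a=\hat a$. This proves (6).

The same three steps, with the factors $A_{ij}$ and $W(x_i,\cdot)$ replaced by one and no conditioning on an edge, give

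$$
\Big|\frac1n\sum_ju_L^{\hat a}(x_j,\xi_j)-\mathbb E_{\hat a}u_L^{\hat a}(X,\Xi)\Big|=\tilde O(B^L/n). \tag{8}
$$

Now let $E_\ell=\max_i|h_i^{(\ell)}-c_\ell-u_\ell^{\hat a}(x_i,\xi_i)|$. The constant $c_{\ell-1}$ aggregates exactly to $(\frac12+\xi_i)c_{\ell-1}$, and $[\xi_i]=\xi_i$ w.o.p. Comparing the network with the recursion for $u_\ell^{\hat a}$ and using (6), we get

$$
E_0=0,\qquad E_\ell\le BE_{\ell-1}+\tilde O(B^\ell/n).
$$

Hence $E_L=\tilde O(B^L/n)$. Equation (8) and the Lipschitz readout finish the proof. ∎

### E.2 The accuracy is at most $1/\sqrt2$

Write the two lengths associated with $\bar x$ as $(\alpha,\alpha')=R(\cos\vartheta,\sin\vartheta)$, with $\vartheta\in[0,\pi/2]$. The law of $\bar x$ is rotation invariant. So $R$ is independent of $\vartheta$ and has the same law under both models.

The absolute value of a coordinate of a uniform point on the sphere is uniform on $[0,1]$. Thus $\sin\vartheta$ is uniform under $W_+$, and $\cos\vartheta$ is uniform under $W_-$. The densities of $\vartheta$ are $\cos\vartheta$ and $\sin\vartheta$, respectively.

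Since $\gamma<1$, Lemmas 5 and 6 give a single function $\Psi^*$ such that $f(G)=\Psi^*(R,\vartheta)+o(1)$ w.o.p. under either model. Because $10^{-4}<12^{-3}$, for large $n$ each value of $(R,\vartheta)$ permits success under at most one model, outside the exceptional events. Consequently,

$$
\mathrm{Acc}_n(\gamma\log_B n)\le\frac12\int_0^{\pi/2}\max\{\cos\vartheta,\sin\vartheta\}\,d\vartheta+o(1)=\frac1{\sqrt2}+o(1).
$$

### E.3 The accuracy $1/\sqrt2$ is attained

Let $z_i=\sqrt n\,\xi_i$ and $g=\sqrt n\,\bar x$. Then $\mathbb Ez_i^2=1/4$, and $g$ converges in law to $N(0,I_3/3)$. We have

$$
z_i=\tfrac14\langle x_i,Jg\rangle+\zeta_i+O(n^{-1/2}),\qquad\zeta_i=n^{-1/2}\sum_{j\ne i}\big(A_{ij}-W(x_i,x_j)\big).
$$

Given the latent points, the averages $\frac1n\sum_i\zeta_i$ and $\frac1n\sum_i\zeta_ix_i$ are centered and have variance $O(1/n)$. It follows that

$$
\frac1n\sum_iz_i=o_P(1),\qquad\frac1n\sum_iz_ix_i=\frac1{12}Jg+o_P(1).
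$$

Using (2) and the form of $W$, we obtain

$$
\frac1nz^\top Pz=\frac1nz^\top Mz+o_P(1)=\frac{\langle g,Jg\rangle}{576}+o_P(1). \tag{9}
$$

The quantity $\langle g,Jg\rangle$ is positive exactly when $\vartheta<\pi/4$. Its sign therefore identifies the model with probability $1/\sqrt2$ under each model. Its limiting law has no atom at zero.

It remains to implement this test. One layer computes $z_i$ and contributes $\sqrt n$ to the gain. With probability at least $1-1/K$, we have $\|z\|^2/n\le K$. On this event, $|(Pz)_i|\le\sqrt K$, and clipping the $z_i$ at a level $C\ge\sqrt K$ changes the left side of (9) by at most $K^{3/2}/C$. A fixed ReLU approximation of the clipped product $z_i(Pz)_i$, followed by averaging, thus computes this statistic to any prescribed accuracy. For the readout, take a steep ramp from $\tau_-$ to $\tau_+$ centered at zero.

For any $\delta>0$, suitable constants give success probability at least $1/\sqrt2-\delta$ for large $n$, with gain $O_\delta(\sqrt n)$. By Lemma 1, the depth is $\frac12\log_B n+O_\delta(1)$, which is eventually below $\gamma\log_B n$. Letting $\delta\to0$ completes the proof. ∎
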